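# The Cost of Hidden Decisions in Policy Teaching

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Policy teaching uses limited incentives to induce a target policy from an agent with unknown rewards. Zhang, Parkes and Chen showed that the number of rounds is logarithmic in an inverse precision $1/\delta$ when observations and targets cover every state. For partial observations and targets they proved only finite convergence. We show how far this second guarantee can be improved.

With $k$ hidden binary decisions and discount factor at least $1/2$, order $(c/\delta)^k$ rounds can be necessary. The exponent is exact if all states can be paid independently, the agent plans optimally, all other decisions are seen in each round, and the reward lies in a known finite set $\mathcal R$. For a fixed discount factor, $O((C/\delta)^k|S||A|\log|\mathcal R|)$ rounds then suffice, given unlimited computation.

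Our main construction shows that if only some states can be paid, *two* hidden binary decisions can force $2^{\Omega(|S|)}$ rounds. It has a one-state target, inverse-polynomial precision, and discount factor $1-1/\log_2|S|$. For discount factors polynomially close to one, the same lower bound holds when all states can be paid but the agent plans with an inverse-polynomial error.

**Categories and Subject Descriptors:** F.2 [Theory of Computation]; J.4 [Computer Applications]: Economics

**General Terms:** Algorithms, Economics, Theory

## 1. INTRODUCTION

A party that pays for behavior rarely sees all of it. A retailer sees what a customer orders but not which competitor she would otherwise use. An ad network sees a publisher's public pages but not those behind a login. These private decisions affect the value of the visible ones, and so affect what can be learned by offering incentives.

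Zhang, Parkes and Chen [15] study such learning in a Markov Decision Process (MDP). An interested party repeatedly attaches incentives to states and watches the agent respond. Suppose that some admissible incentive induces the target with slack $\epsilon$. Write $\delta=\epsilon(1-\gamma)/\gamma$, where $\gamma$ is the discount factor, and normalize rewards to $[-1,1]$. With full observations and a full target, $O(|S|\log(1/\delta))$ rounds suffice [15, Theorem 5]. With partial observations and targets, the rewards still under consideration need not form a convex set. Their Theorem 7 then gives finite convergence by a packing argument, which yields a bound of the form $(C/\delta)^{|S|}$.

In this paper we ask what a few hidden decisions cost. We first show that each hidden binary decision can multiply the number of rounds by order $1/\delta$ (Theorem 1). Logarithmic convergence therefore fails with just one.

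We then show that this is the whole cost, up to a factor $|S||A|\log|\mathcal R|$ and a constant in the base that depends on $\gamma$ (Theorem 2). This upper bound assumes a finite set $\mathcal R$ of candidate rewards, an optimal agent, and sight of all non-hidden decisions in each round. It also assumes that the payments to all states can be varied independently, however slightly.

Our main result is that the last assumption separates polynomial from exponential. When only some states can be paid, two hidden binary decisions and a one-state target can leave no better method than trying the candidates one by one (Theorem 3). There are $2^{|S|^{\Omega(1)}}$ candidates for each fixed $\gamma>1/2$, and $2^{\Omega(|S|)}$ for $\gamma=1-1/\log_2|S|$. The same instances take polynomially many rounds if the two decisions are revealed, or if arbitrarily small payments are allowed on the other states. For $\gamma$ close to one, a small planning error by the agent makes such payments useless (Theorem 4).

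### 1.1 Related work

The closest work is [15], together with its companions on value-based teaching [14] and environment design [13]. Footnotes 2 and 4 of [15] anticipate almost optimal agents and other notions of admissibility. We show that under partial observation either change can have an exponential cost.

Amin et al. [1] prove an $\Omega(|S|\log(1/\epsilon))$ mistake bound for repeated inverse reinforcement learning, where an adversary chooses the tasks. Banihashem et al. [5] prove computational hardness of teaching a set of acceptable policies when rewards are known. Work on learning under occlusion [3, 6] gives estimation methods for demonstrations with hidden parts. Exponential query bounds are known for Stackelberg games with many actions for both players [10]; see also [4]. We know of no earlier bounds on teaching rounds in terms of the number of hidden decisions.

Several of our tools are borrowed. Lemma 1 and the elimination of candidates are standard in query learning [2]. Comparing majority answers on neighboring cells resembles Nowak's analysis of generalized binary search [9], and the invariance we track is a form of potential shaping [8]. Storing bits in base four and reading them with a saturated linear function is due to Siegelmann and Sontag [12]. Our two-sided code has the form of the linear code of Percival and Vivaldi [11]. Circuits have been simulated by MDPs before [7], and writing a ReLU network as a difference of convex functions is standard [16]. What we add in Theorem 3 is a computation on a secret in which all but two comparisons are independent of that secret.

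### 1.2 Outline

Section 2 gives the model. Section 3 treats the case in which all states can be paid, and Section 4 gives the main construction. Section 5 extends it to almost optimal agents.

## 2. POLICY TEACHING WITH HIDDEN DECISIONS

An MDP has $n$ states $S$, a set $A$ of $q\ge2$ actions, transition rows $P_{s,a}$, and discount factor $\gamma\in(0,1)$. The interested party knows all of these. For a reward $y\in\mathbb R^S$, a policy $\pi$ has value $V^\pi y=(I-\gamma P_\pi)^{-1}y$. We write $V^*$ and $Q^*$ for optimal values, and $x^+=\max(x,0)$.

*Definition 1.* The *admissible* incentives form a known compact convex set $K\subseteq\mathbb R_{\ge0}^S$. We call $K$ *fully payable* if it has nonempty interior in $\mathbb R^S$.

In [15], $K$ is given by a cap $\Delta_{max}$ on each payment and a limit $D_{max}$ on discounted spending. It is fully payable whenever both are positive.

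*Definition 2.* An *instance* also specifies observed states $O\subseteq S$, a target $\pi_T:G\to A$ on a set $G\subseteq S$, a slack $\epsilon>0$, and a finite set $\mathcal R\subseteq[-1,1]^S$ of candidate rewards. For each $R\in\mathcal R$ there must be a $\Delta_R\in K$ such that, under $R+\Delta_R$,
$$Q^*(s,\pi_T(s))\ge Q^*(s,a)+\epsilon\qquad\forall s\in G,\ a\ne\pi_T(s).$$

The agent has an unknown reward $R\in\mathcal R$. In each round the interested party offers some $\Delta\in K$, and the agent chooses an optimal policy for $R+\Delta$. The interested party sees its restriction $\sigma:O\to A$. As in [15], the round *succeeds* if $\sigma$ agrees with $\pi_T$ on $G\cap O$. Otherwise $\sigma$ is *failing*.

*Definition 3.* The number of *hidden alternatives* is
$$k=\sum_{s\notin O}\bigl(|\{P_{s,a}:a\in A\}|-1\bigr).$$

A hidden binary decision thus contributes one. Our upper bound allows arbitrary tie-breaking. Our lower bounds hold when ties are broken in a known fixed order. In them, probabilities are over a uniform $R\in\mathcal R$ and the randomness of the teaching method.

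**LEMMA 1.** *Suppose that for each $\Delta\in K$, one failing observation is produced by all but a fraction $p$ of the candidates. Then every method succeeds within $T$ rounds with probability at most $Tp$.*

*Proof.* Fix the method's randomness and feed it these failing observations. This determines $T$ incentives. The real interaction is identical unless $R$ is exceptional for one of them. ∎

*Remark.* In [15] the interested party sees the states of $O$ along a trajectory. Our lower bounds also hold if it is shown such a trajectory, started at the state called $g$ in each construction. For non-exceptional candidates, that trajectory has a distribution independent of $R$. Our upper bound requires all of $\sigma$.

## 3. THE FULLY PAYABLE CASE

### 3.1 A lower bound

A hidden choice has an option value that grows as its alternatives move apart. A visible decision can reveal that this value is too large without revealing which alternative is ahead.

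**THEOREM 1.** *Let $h\ge1$, $q\ge2$, $\gamma\ge1/2$ and $\epsilon\le1/3$. There is an instance with $h(q+1)+2$ states, $k=h(q-1)$ and $K=[0,1]^S$ on which every method succeeds within $T$ rounds with probability at most $T(200\delta)^k$. Its target is specified at every state whose actions differ, and $|\mathcal R|\le(1+1/\delta)^k$.*

*Proof.* Let $A=\{0,\dots,q-1\}$. The states are $g$, states $o_1,\dots,o_h$, absorbing leaves $\ell_{ia}$ for $i\le h$ and $a\in A$, and an absorbing state $z$. Action $a$ leads from $o_i$ to $\ell_{ia}$. At $g$, action $0$ leads to a uniform leaf with probability $\gamma$ and to $z$ otherwise. Every other action at $g$ leads to a uniform $o_i$. The target is action $0$ at $g$ and at each $o_i$, and $O=\{g\}$.

Candidates are indexed by $t\in(2\delta\mathbb Z\cap[0,1])^k$, so there are at least $(2\delta)^{-k}$ of them. Set
$$R(g)=0,\quad R(z)=-1,\quad R(o_i)=-3\epsilon,\quad R(\ell_{i0})=\delta,\quad R(\ell_{ia})=-t_{ia}\ \ (a\ge1).$$
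For $y=R+\Delta$, let $\mathrm{gap}_{ia}=\max_b y(\ell_{ib})-y(\ell_{ia})$, and let $\Phi$ be the mean of these $hq$ gaps. For $a\ne0$,
$$Q^*(g,0)-Q^*(g,a)=\gamma\Bigl(y(z)-\frac1h\sum_i y(o_i)-\frac{\gamma}{1-\gamma}\Phi\Bigr).\tag{1}$$

Pay $1$ at $z$ and $t_{ia}$ at $\ell_{ia}$ for $a\ge1$. The slack at $o_i$ is then $\gamma\delta/(1-\gamma)=\epsilon$. Since $\Phi\le\delta$, the slack at $g$ is at least $2\gamma\epsilon\ge\epsilon$. So this is an instance.

Now fix any $\Delta\in K$. We have $y(z)\le0$ and $y(o_i)\ge-3\epsilon$, so by (1) success requires $\Phi\le3\delta$. The nonnegative integers $\lfloor\mathrm{gap}_{ia}/\delta\rfloor$ then sum to at most $3hq$. The number of such vectors is $\binom{4hq}{hq}\le10^{hq}\le100^k$.

The difference $\mathrm{gap}_{ia}-\mathrm{gap}_{i0}$ equals $t_{ia}$ plus a term that depends only on $\Delta$. Two candidates with the same integer vector therefore differ by less than $2\delta$ in each coordinate, and so coincide. Thus $\Delta$ succeeds for at most a fraction $(200\delta)^k$ of the candidates. All failures look alike, and Lemma 1 applies. ∎

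For $q=2$ we have $k=(n-2)/3$. In general, then, the exponent of the packing bound can be improved by only a constant factor.

### 3.2 A matching elicitation method

**THEOREM 2.** *Suppose that $K$ is fully payable or that $k=0$. There is a deterministic method, not necessarily computationally efficient, that succeeds within $1+2nq\,\Gamma\ln|\mathcal R|$ rounds, where*
$$\Gamma=\Bigl(1+\frac{20}{(1-\gamma)\delta}\Bigr)^k.$$

If rewards are written with $B$ bits per state, then $\ln|\mathcal R|\le nB$.

For a fixed observation, the hidden decisions depend on $k$ linear functions of the reward. The difficulty is that these functions change with the observation, and there are exponentially many observations. We show that if no incentive is informative, then $k$ functions serve for all the observations that matter.

*Proof.* Call $\sigma$ *possible* at $y$ if it is the restriction of an optimal policy for $y$. Write $(\sigma,\tau)$ for the policy that uses $\sigma$ on $O$ and $\tau$ elsewhere. Let $V^\sigma(y)=\max_\tau V^{\sigma,\tau}y$ be the optimal value with $\sigma$ held fixed. For $s\in O$ define
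$$\mathrm{adv}^\sigma_{s,a}(y)=y(s)+\gamma P_{s,a}V^\sigma(y)-V^\sigma(y)(s)=\gamma(P_{s,a}-P_{s,\sigma(s)})V^\sigma(y).$$
We use three standard consequences of the Bellman equations.

- (a) $\sigma$ is possible at $y$ if and only if all these advantages are at most $0$.
- (b) Each advantage is $2\gamma/(1-\gamma)$-Lipschitz in $y$ in the maximum norm.
- (c) $V^*(y)\le V^\sigma(y)+\max_{s,a}\mathrm{adv}^\sigma_{s,a}(y)/(1-\gamma)$ in every state.

Let $\eta=1/(2nq\Gamma)$, and let $\mu$ be uniform on the candidates consistent with all observations so far. Call $\sigma$ *popular* at $\Delta$ if it is failing and is possible at $R+\Delta$ for a set of $R$ of mass greater than $1-\eta$.

The method offers an incentive at which nothing is popular. Each failure removes at least a fraction $\eta$ of the remaining candidates and never removes the true one, which gives the bound. It remains to show that such an incentive exists. Suppose instead that something is popular at every $\Delta\in K$.

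*Step 1: an affine subspace.* Choose a nonempty affine subspace $E$ of least dimension with $\mu(E)\ge1-2\eta\operatorname{codim}E$. Since $\eta\le1/(4n)$, we have $\mu(E)\ge1/2$. Moreover,
$$\text{every affine subspace of mass greater than }1-2\eta\text{ contains }E.\tag{2}$$
Otherwise its intersection with $E$ would have positive mass and would contradict minimality.

Fix a popular observation $\sigma_0$, to be specified in Step 2, and any completion $\tau_0$. Define the linear maps
$$u_v=V^{\sigma_0,\tau_0}v,\qquad e_{s,a}(v)=v(s)+\gamma P_{s,a}u_v-u_v(s).$$
Let $\vec E$ be the direction space of $E$, and put
$$L=\{v\in\vec E: e_{s,a}(v)=0\text{ for all }s\notin O,\ a\in A\}.$$
Since $e_{s,\tau_0(s)}=0$, the space $L$ has codimension at most $k$ in $\vec E$.

Call $\sigma$ *neutral* if $e_{s,\sigma(s)}$ vanishes on $L$ for every $s\in O$. In particular $\sigma_0$ is neutral. We have $V^\pi v=u_v$ exactly when $e_{s,\pi(s)}(v)=0$ for all $s$. Hence $\sigma$ is neutral if and only if $V^{\sigma,\tau}v=u_v$ on $L$ for one, and then every, $\tau$. For neutral $\sigma$ and $v\in L$ this gives $V^\sigma(y+v)=V^\sigma(y)+u_v$, and so
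$$\mathrm{adv}^\sigma_{s,a}(y+v)=\mathrm{adv}^\sigma_{s,a}(y)+e_{s,a}(v).\tag{3}$$

*Step 2: at every $\Delta\in K$, some popular observation is neutral.* First let $K$ be fully payable. Cut its interior by all proper hyperplanes of the form
$$\{\Delta:((V^\pi-V^{\pi'})(R+\Delta))(s)=0\},\qquad R\in\mathcal R.$$
On each open cell, each candidate has a constant set of optimal policies, and these remain optimal on the closure. Label each cell with an observation popular there, and let $\sigma_0$ be one of the labels. The closures of the cells cover $K$, and the cells are connected through common facets. It suffices to show that neutrality passes across a common facet $F$, from a label $\sigma$ to a label $\sigma'$.

This is immediate if $\sigma$ and $\sigma'$ select the same transition rows, so assume that they do not. Consider any $R$ for which both are possible on their respective cells. Such $R$ have mass greater than $1-2\eta$. Choose $\tau$ so that $(\sigma,\tau)$ is optimal for $R$ on the first cell. On $F$, all actions of $\sigma$, $\sigma'$ and $\tau$ maximize $Q^*$, so $(\sigma',\tau)$ is optimal there too.

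The nonzero linear map $V^{\sigma,\tau}-V^{\sigma',\tau}$ therefore vanishes on the $(n-1)$-dimensional set $R+F$. Its kernel must be the affine hull of $R+F$. Being a linear space, it equals the direction space $\vec F$. Thus $R\in\vec F-\Delta_F$, where $\Delta_F$ is a fixed point of $F$. This hyperplane does not depend on $R$, so by (2) it contains $E$. Hence $L\subseteq\vec F$. The maps $V^{\sigma,\tau}$ and $V^{\sigma',\tau}$ then agree on $L$, and $\sigma'$ is neutral.

Now let $k=0$, with $K$ arbitrary and $\sigma_0$ any popular observation. Each $V^\sigma$ is linear. If $\sigma$ and $\sigma'$ are popular at the same $\Delta$, then (2) shows that $V^\sigma(R+\Delta)=V^{\sigma'}(R+\Delta)$ for all $R\in E$. So neutrality passes between them. The sets on which the various observations are popular are closed, and they cover the connected set $K$. All popular observations are therefore neutral.

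*Step 3: a contradiction.* Give $\vec E/L$ the quotient of the maximum norm, and let $\theta=(1-\gamma)\delta/5$. In a normed space of dimension at most $k$, a ball of radius $2$ is covered by at most $(1+4/\theta)^k=\Gamma$ balls of radius $\theta$. So there are a point $R_0$ and a set $\mathcal C$ of candidates, with $\mu(\mathcal C)\ge1/(2\Gamma)=nq\eta$, such that each $R\in\mathcal C$ is within $\theta$ of $R_0+v_R$ for some $v_R\in L$.

Call $R\in\mathcal C$ *extreme* for $(s,a)$ if
$$\mu\{R'\in\mathcal C:e_{s,a}(v_{R'})\ge e_{s,a}(v_R)\}<\eta.$$
For each pair $(s,a)$, the extreme candidates have mass less than $\eta$. So some $R\in\mathcal C$ is extreme for no pair.

Let $\sigma$ be popular and neutral at $\Delta_R$. Since $\sigma$ is failing, $V^\sigma\le V^*-\epsilon$ in some state under $R+\Delta_R$. By (c), some pair has $\mathrm{adv}^\sigma_{s,a}(R+\Delta_R)\ge(1-\gamma)\epsilon$. By (3) and (b), every $R'\in\mathcal C$ with $e_{s,a}(v_{R'})\ge e_{s,a}(v_R)$ satisfies
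$$\mathrm{adv}^\sigma_{s,a}(R'+\Delta_R)\ge(1-\gamma)\epsilon-\frac{4\gamma\theta}{1-\gamma}=\frac{(1-\gamma)\epsilon}{5}>0.$$
These candidates have mass at least $\eta$, and by (a) $\sigma$ is possible for none of them. This contradicts its popularity. ∎

## 4. THE PARTLY PAYABLE CASE

Step 2 needs facets of dimension $n-1$. Without them, no bound polynomial in $n$, $1/\delta$ and $\log|\mathcal R|$ holds even for $k=2$.

**THEOREM 3.** *There are absolute constants $c,C>0$ with the following property. Let $1/2<\gamma<1$, and suppose that $d=\lfloor c\,n^{\log_2(2\gamma)}\rfloor\ge1$. There is an instance with*

- *$n$ states, two actions, and only two states outside $O$,*
- *a target on one observed state, slack $\epsilon=n^{-C}$, and $2^d$ candidates, and*
- *payments in $[0,1]$ on $d$ designated states and no payments elsewhere,*

*on which every method succeeds within $T$ rounds with probability at most $T2^{-d}$.*

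For $\gamma\ge1-1/\log_2n$ we have $d=\Omega(n)$. For $\gamma=0.7$, the value used in the experiments of [15], we have $d=\Omega(n^{0.48})$. By Theorem 2, the same instance takes $O(nd)$ rounds if the two states are revealed. It takes $\mathrm{poly}(n,1/(1-\gamma))$ rounds if $K$ is enlarged to any fully payable set.

The reward will encode a secret $t\in\{0,1\}^d$. The incentive will encode a guess $\hat t$ and a time $r$. As functions of $r$, the two hidden states act as registers that read out the bits of $t$ in turn. The observed states operate the registers and compare the bits with the guess. Apart from a final test, each observed state changes its action at incentives that do not depend on $t$.

Throughout, $N=2^D\ge d$ with $D\ge2$, and $\alpha=\gamma^{D+1}/4$. Note that $1/(8N)\le\alpha\le1/4$. All implied constants are absolute.

### 4.1 Reading a secret with two registers

Consider real registers $X_1(r),X_2(r)$ that vary continuously with time $r$. A *move* lasts one unit of time and has parameters $m\in\{1,2\}$, $\lambda\in[-4,4]$ and $\beta\in[0,\alpha]$. During the move, $X_m$ changes at rate $\lambda$, and the other register changes by $\beta$ times the change in $X_m^+$. The move is *uncoupled* if $\beta=0$. Under any sequence of moves, both registers are 4-Lipschitz in $r$.

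**LEMMA 2.** *There are a sequence of $O(d/\alpha)$ moves and integer times $a_1,\dots,a_d\ge1$, all independent of $t$, with the following property. For every $t\in\{0,1\}^d$ there are starting values in $[0,2]$ such that, for each $i$, $X_2^+$ has constant slope $t_i/3$ on $[a_i,a_i+1]$. At least two moves follow each of these intervals.*

*Proof.* Suppose that $X_m=w\in[-2,2]$, and let $b\in[-2,2]$. Three moves take $X_m$ along
$$w\to w-2\to w-b\to w.$$
Coupling only the middle move adds $\beta(w-b)^+$ to the other register. The reversed sequence subtracts the same amount. Uncoupled moves add constants, and $w=(w+2)^+-2$. By repetition, $O(1/\alpha)$ moves therefore add to the other register any fixed linear combination of $w$, $(w-2/3)^+$ and $(w-1)^+$. Call this operation a *shear*.

For each integer $i$ put $w_i=\sum_{j=1}^d t_j4^{-|i-j|}$, so that $0\le w_i<5/3$. For $1\le i\le d$ we have $0\le w_i-t_i<2/3$, and hence
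$$t_i=3(w_i-2/3)^+-3(w_i-1)^+.$$
Comparing the coefficients of each $t_j$ gives
$$w_{i-1}+w_{i+1}=\tfrac{17}4w_i-\tfrac{15}4t_i=\psi(w_i),$$
where $\psi(w)=\tfrac{17}4w-\tfrac{45}4\bigl((w-2/3)^+-(w-1)^+\bigr)$.

Start from $(w_0,w_1)$. Stage $i$ begins with $(X_1,X_2)=(w_{i-1},w_i)$. Three uncoupled moves change $X_2$ by $-1$, $1/3$ and $2/3$. During the middle one, $X_2$ runs from $w_i-1$ to $w_i-2/3$. It is nonnegative throughout if $t_i=1$ and negative throughout if $t_i=0$. This move is the interval $[a_i,a_i+1]$.

Four shears complete the stage. Subtract $\psi(X_2)$ from $X_1$, add $X_2$ to $X_1$, subtract $X_1$ from $X_2$, and add $X_2$ to $X_1$:
$$(w_{i-1},w_i)\to(-w_{i+1},w_i)\to(w_i-w_{i+1},w_i)\to(w_i-w_{i+1},w_{i+1})\to(w_i,w_{i+1}).$$
Each shear reads a value in $[-2,2]$, as required. ∎

### 4.2 Circuits as MDPs

Fix a ReLU network on $x\in\mathbb R^d$ that does not depend on $t$. Each of its units computes $f^+$ for an affine function $f$ of the inputs and of units in earlier layers. Assume $O(1)$ layers, $O(N)$ units, and weights and biases bounded by $N^{O(1)}$. A *signal* is an affine combination of inputs and units, with coefficients that are independent of $t$ and bounded by $N^{O(1)}$.

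*Definition 4.* A *circuit* is a system of $O(N)$ equations, possibly cyclic, with one unknown $W(v)$ for each node $v$. There are two kinds of node.

- A *sum node* has height $0$ and satisfies
$$W(v)=\sum_u\beta_{vu}W(u)+f_v(x)+c_v(t).$$
Here $f_v$ is a signal and $|c_v(t)|\le N^{O(1)}$. The weights $\beta_{vu}\ge0$ do not depend on $t$, and $\sum_u\beta_{vu}\le\alpha$.
- A *max node* equals the larger of two children of the same height, which may coincide. Its height $\mathrm{ht}(v)$ is one more than theirs and is at most $D+1$.

**LEMMA 3.** *For every circuit there are a number $Z=N^{O(1)}$ and a two-action MDP with $O(N)$ states, transitions independent of $t$, and rewards $R_t\in[-1,1]^S$. Its states include the nodes of the circuit. Its absorbing states are $d$ input states and a sink $z$, and every policy reaches them in $O(\log N)$ expected steps from any state.*

*Suppose that input $i$ is paid $(1-\gamma)x_i$, where $x\in\mathbb R^d$, and that nothing else is paid. Let $W$ solve the circuit at $(x,t)$. At a max node $v$, the difference of the two $Q^*$-values is $\gamma^{\mathrm{ht}(v)}/Z$ times the difference of $W$ at its children. At every other state this difference depends only on $x$.*

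*Proof.* Give $z$ and the inputs reward $0$, so their values are $0$ and $x_i$. Add a state of reward $1$ that leads to $z$. An action can have as its discounted continuation value any nonnegative combination of state values whose coefficients total at most $1/2$. To arrange this, divide the coefficients by $\gamma$ and send the remaining probability to $z$.

Process the network layer by layer. Inductively, the argument of a unit is $f_1-f_2$, where $f_1,f_2$ are nonnegative combinations of the values of existing states. Create a state of reward $0$ and value $\max(f_1,f_2)/Z'$, for a sufficiently large $Z'=N^{O(1)}$. The unit equals $Z'$ times this value, minus $f_2$.

Call the states built so far, other than $z$, *public*. Their $Q^*$-values depend only on $x$. Since the depth is constant, each $f_v$ is a linear combination of public values with coefficients bounded in absolute value by some $B=N^{O(1)}$. Let $U$ be the sum of all public values. Choose $Z$ to be at least every $|c_v(t)|$, and at least $12B$ times the number of public states.

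A max node has reward $0$, and its actions lead deterministically to its children. A sum node has reward $c_v(t)/Z$ and two identical actions with discounted continuation value
$$\sum_u\beta_{vu}\gamma^{-\mathrm{ht}(u)}V(u)+\frac1Z\Bigl(f_v+2B\bigl(1-\textstyle\sum_u\beta_{vu}\bigr)U\Bigr).$$
The coefficients in the first term total at most $1/4$. In the second term each public state has a coefficient in $[0,3B/Z]$, and these also total at most $1/4$. So the action exists. Substitution shows that
$$V(v)=\gamma^{\mathrm{ht}(v)}\bigl(W(v)+2BU\bigr)/Z$$
solves the Bellman optimality equations. Their solution is unique, which proves the claims about $Q^*$.

A sum node leads to another circuit node with probability at most $1/(4\gamma)\le1/2$. A max node reaches a sum node within $D+1$ steps, and a public state reaches an absorbing state in $O(1)$ steps. This bounds the time to absorption. ∎

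### 4.3 Switching without revealing the secret

Fix a sequence of $N$ moves, starting values that depend on $t$, and a signal $r=r(x)\in[0,N]$. Reserve two circuit nodes $H_1,H_2$, which are meant to hold $X_1(r)^+$ and $X_2(r)^+$.

Let $J\le N$ be a power of two, and let $0=b_0<b_1<\dots<b_J=N$ be integers. Consider $J$ *formulas*
$$\varphi_j(r)=\beta_jX_{m_j}(r)^++\lambda_jr+c_j(t),\qquad 0\le\beta_j\le\alpha,\quad|\lambda_j|\le4,\quad c_j(t)=O(N),$$
each defined on all of $[0,N]$. We require that $b_j,\beta_j,m_j,\lambda_j$ be independent of $t$. We also require $\varphi_j(b_j)=\varphi_{j+1}(b_j)$ for all $j<J$ and all $t$.

*Definition 5.* The *tracker* for these formulas, with a signal $\rho$ as its *clock*, is a complete binary tree of max nodes. Its leaves, from left to right, are the sum nodes
$$W(\ell_j)=\beta_jW(H_{m_j})+\lambda_jr+c_j(t)-11N\,p_j(\rho),$$
where
$$p_j(\rho)=\sum_{1\le l<j}(b_l-\rho)^++\sum_{j\le l<J}(\rho-b_l)^+.$$

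A tracker uses $O(J)$ nodes and $O(J)$ additional ReLU units.

**LEMMA 4.** *Suppose that $W(H_m)=X_m(r)^+$ for $m=1,2$, and that $\rho\in\{r,0\}$. Then the outcome of every comparison in the tracker, including ties, depends only on $\rho$. The root has value $\varphi_j(r)$ for any $j$ with $b_{j-1}\le\rho\le b_j$.*

*Proof.* Since $p_{j+1}(\rho)-p_j(\rho)=b_j-\rho$,
$$W(\ell_{j+1})-W(\ell_j)=\varphi_{j+1}(r)-\varphi_j(r)+11N(\rho-b_j).\tag{4}$$
The two formulas are 5-Lipschitz and agree at $b_j$, so they differ by at most $10|r-b_j|$. If $\rho=r$, it follows that (4) has the sign of $\rho-b_j$. If $\rho=0$, then (4) is at most $10N-11N<0$, which is again the sign of $\rho-b_j$.

Consider the max node whose subtrees meet between $\ell_j$ and $\ell_{j+1}$. If $\rho>b_j$, the leaves increase strictly up to $\ell_{j+1}$, so the right child wins. If $\rho<b_j$, they decrease strictly from $\ell_j$ on, so the left child wins. If $\rho=b_j$, both leaves are maximal and the children tie. Finally, when $b_{j-1}\le\rho\le b_j$, leaf $\ell_j$ is maximal and $p_j(\rho)=0$. ∎

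### 4.4 Proof of Theorem 3

The construction below gives an MDP with at most $C_1N$ states, for an absolute constant $C_1$. Take $N$ to be the largest power of two with $C_1N\le n$, and pad the MDP with states that lead to $z$. Then
$$\alpha N=\tfrac\gamma4N^{\log_2(2\gamma)}\ge n^{\log_2(2\gamma)}/(16C_1).$$
For small enough $c$, the moves of Lemma 2 therefore number at most $N$. Add idle moves to make exactly $N$.

*The guess and the clocks.* For $x\in\mathbb R^d$ define
$$\bar x_i=x_i^+-(x_i-1)^+\in[0,1],\qquad \xi_i=\bar x_i-(2\bar x_i-1)^+=\min(\bar x_i,1-\bar x_i),$$
$$r=N\Bigl(1-2\sum_l\xi_l\Bigr)^+,\qquad r_i=N\Bigl(1-2(1-\bar x_i)-2\sum_{l\ne i}\xi_l\Bigr)^+.$$
These are signals of a network with $O(d)$ units and constant depth. Let $\hat t_i=1$ if $\bar x_i>1/2$, and $\hat t_i=0$ otherwise. Then $r_i=r$ when $\hat t_i=1$, and $r_i=0$ when $\hat t_i=0$. Also $\bar x_i+\xi_i\ge\hat t_i$.

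*The registers.* During any one move, each register equals either $\lambda r+c(t)$ or $\beta X_m(r)^++c(t)$, with $c(t)=O(N)$. Consecutive expressions agree at integer times by continuity. So $X_m$ has a tracker with breakpoints $b_j=j$ and clock $r$. Let $H_m$ be the max of its root and a zero node of height $D$. The latter is a chain of max nodes above a zero sum node. **The states $H_1$ and $H_2$ are the only hidden states.**

*The bits.* For each $i$ build a tracker with clock $r_i$, interior breakpoints $a_i,a_i+1,a_i+2$, and formulas
$$0,\qquad\alpha\bigl(X_2(r)^+-X_2(a_i)^+\bigr),\qquad\alpha t_i/3,\qquad\alpha t_i/3.$$
They agree at the breakpoints by Lemma 2. Call the root $Y_i$.

*The test.* A max node $g$ chooses between two sum nodes. One has $W(\mathrm{no})=0$. With $\kappa=\alpha^2/(6d)$, the other has
$$W(\mathrm{yes})=\kappa\Bigl(\frac12+\sum_{i=1}^d\Bigl(\frac6\alpha W(Y_i)-t_i-\bar x_i-\xi_i\Bigr)\Bigr).$$
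Its weights on the $Y_i$ total $\alpha$, as Definition 4 requires. The target is to choose *yes* at $g$. Apply Lemma 3 to this circuit, and allow payments only on the inputs.

*Solving the circuit.* Every cycle passes through $H_1$ or $H_2$. Set $W(H_m)=X_m(r)^+$ and evaluate the other nodes. By Lemma 4, the tracker for $X_m$ has root value $X_m(r)$. So the equation at $H_m$ holds, and we have a solution. Lemma 4 also gives
$$0\le\frac3\alpha W(Y_i)\le\hat t_it_i,$$
with equality on the right when $r=N$. Therefore
$$W(\mathrm{yes})\le\kappa\Bigl(\frac12+\sum_i(2\hat t_it_i-t_i-\hat t_i)\Bigr)=\kappa\Bigl(\frac12-\sum_i|\hat t_i-t_i|\Bigr).\tag{5}$$

At $x=t$ we have $r=N$ and $W(\mathrm{yes})=\kappa/2$. The admissible payment $(1-\gamma)t$ thus induces the target with slack $\gamma\kappa/(2Z)\ge n^{-C}$.

For an arbitrary payment, Lemmas 3 and 4 show that the action at every state other than $H_1$, $H_2$ and $g$ depends only on $x$. By (5), the action at $g$ is *no* unless $t=\hat t$. So all candidates but one produce the same failing observation. Lemma 1 with $p=2^{-d}$ completes the proof. ∎

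## 5. ALMOST OPTIMAL AGENTS

Theorem 2 can exploit arbitrarily small payments because the agent responds to them exactly. We now show that this exactness is needed. Call an agent *$\zeta$-optimal* if the policy it chooses always has value within $\zeta$ of $V^*$ in every state.

**THEOREM 4.** *Take the instance of Theorem 3 with $\gamma\ge1-1/\log_2n$, and replace $K$ by the fully payable set $[0,1-\gamma]^S$. There is an $O((1-\gamma)\log n)$-optimal agent, whose choice depends only on its reward and the current incentive, against which every method succeeds within $T$ rounds with probability at most $T2^{-\Omega(n)}$.*

*Proof.* The incentives $(1-\gamma)t$ remain admissible. Given $\Delta$, let $\Delta'$ agree with $\Delta$ on the inputs and equal $\Delta(z)$ on all other states. The agent plans optimally for $R_t+\Delta'$.

The difference $\Delta-\Delta'$ vanishes on absorbing states and is at most $1-\gamma$ in absolute value elsewhere. By Lemma 3, it changes the value of every policy by $O((1-\gamma)\log n)$. This bounds the agent's error.

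Subtracting the constant $\Delta(z)$ from $\Delta'$ changes no decision, and leaves payments only on the inputs. The analysis of Section 4.4 holds for all $x\in\mathbb R^d$, so Lemma 1 applies with $p=2^{-d}$. ∎

This $K$ is the admissible set of [15] with $\Delta_{max}=1-\gamma$ and a spending limit that does not bind. Take $1-\gamma=n^{-b}$ for a large constant $b$. The planning error is then smaller than the slack $n^{-C}$ by any prescribed polynomial factor. This agent needs $2^{\Omega(n)}$ rounds, while by Theorem 2 an optimal agent with the same rewards can be taught in polynomially many.

## 6. CONCLUSIONS

Logarithmic convergence does not extend to partial observations. For optimal agents, fully payable incentives, finitely many candidate rewards and sight of all of $O$, the worst-case exponent of $1/\delta$ is exactly the number of hidden alternatives. If either of the first two conditions is dropped, two hidden binary decisions and a partial target can force exponentially many rounds.

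We do not know whether a single hidden binary decision can do the same, or whether Theorem 3 holds for a target specified at every state with a real choice. It would also be useful to make Theorem 2 computationally efficient and to extend it to a continuum of rewards.
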